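# LINEAR PROGRAMMING WITH MINIMAX ONLINE LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact worst-case price of not knowing the cost vectors in a sequence of linear programs judged by the geometric mean. For $n$ nonnegative variables and nonnegative costs it equals, at every horizon, the price of hindsight in a market of $n$ stocks. Vovk's aggregating algorithm guarantees this value under any constraints, with an explicit prior. Every program with few constraints is nearly as hard as the worst one. The same sharp bound holds for all mixable prediction games with $n$ outcomes.

Keywords: Linear programming; on-line learning; aggregating algorithm; minimax regret.

## 1. Introduction.

A planner who solves the same linear program every day often has to commit to a solution before the day's prices are known. Levina, Levin, McGill and Nediak [14] studied this situation without statistical assumptions. They compared the product of the objective values earned over $T$ stages with that of the best fixed feasible solution. They proved that the Aggregating Algorithm (AA) of Vovk [19, 20] loses at most a factor of order $(T+k)^{k-1/2}$, where $k$ is the number of vertices of the feasible set. This number can be exponential in the size of the program. We ask what the best possible factor is, and whether the AA can reach it.

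The exact answer is known when the feasible set is the standard simplex and the problem is Cover's portfolio selection [4]. Ordentlich and Cover [16] showed that the optimal factor for $n$ stocks is the Shtarkov sum [17]

$$S_{n,T}=\sum_{a_1+\dots+a_n=T}\frac{T!}{a_1!\cdots a_n!}\prod_{i=1}^n\Big(\frac{a_i}{T}\Big)^{a_i}, \tag{1}$$

which has order $T^{(n-1)/2}$ for fixed $n$. Their strategy is specific to the simplex. Even there, the usual versions of the AA fall short of it. The Dirichlet$(1/2)$ prior of [5] loses an additional factor tending to $2^{(n-1)/2}$, and the modified priors of [21] are optimal only asymptotically, with $n$ fixed. The work [1] represents Shtarkov's optimal distribution as a mixture, but allows negative weights.

For other feasible sets, the best general guarantee known to us is $\binom{T+d}{d}$ in dimension $d$, from the dilation argument of [2] (see also [9]). Its exponent in $T$ is twice that of (1). For general prediction games, bounds against the best constant action are known asymptotically under regularity assumptions [8]. Recent work on portfolios [10, 11] reduces the cost of computation, at the price of larger constants in the exponent.

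In this paper we show that, for nonnegative data, the AA guarantees the factor $S_{n,T}$ on **every** compact convex feasible set in $\mathbb R^n_+$ and at **every** horizon. We also identify the sets on which this cannot be improved. The gain is of leading order. When $T=n$ is large, the dilation argument guarantees $25\%$ of the best geometric mean. We guarantee $43.8\%$, and prove that this figure is asymptotically optimal for every program with $o(n)$ constraints besides nonnegativity. It also follows that Shtarkov's distribution is a mixture with positive weights, and that logarithmic loss is the hardest mixable loss at every horizon.

Our construction joins two known ingredients. The first is entropy splitting for antiblocking sets [6], whose counterpart for loss functions is the curvature comparison of [7]. Lemma 3 below is a form of it. The second is Landau's stable law [12], in the representation of [3], which appears in [13] as the dual of the Poisson family. The closest finite-horizon comparison theorem that we know concerns Gaussian location models [15].

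Section 2 states the problem and defines the prior. Section 3 gives the exact bound and its consequences. Section 4 bounds the optimal factor of an individual program from both sides. The proofs are in the Appendix.

## 2. Problem Description.

A *Decision Maker* (DM) faces the programs $\max\{\mathbf c_t^\top\mathbf x:\mathbf x\in X\}$, $t=1,\dots,T$. The set $X\subset\mathbb R^n$ is compact and convex, and *Reality* selects the cost vectors from a set $\Omega$. As in [14], we assume

$$\mathbf c^\top\mathbf x\ge0\quad\text{for all }\mathbf c\in\Omega,\ \mathbf x\in X. \tag{2}$$

The horizon $T\ge1$ is known, and play follows the

**Protocol:**

FOR $t=1,\dots,T$:

 DM, knowing $\mathbf c_1,\dots,\mathbf c_{t-1}$, selects $\mathbf x_t\in X$.

 Reality reveals $\mathbf c_t\in\Omega$.

The performances of DM and of a fixed solution $\boldsymbol\delta\in X$ are

$$G_T(DM)=\Big(\prod_{t=1}^T\mathbf c_t^\top\mathbf x_t\Big)^{1/T},\qquad G_T(\boldsymbol\delta)=\Big(\prod_{t=1}^T\mathbf c_t^\top\boldsymbol\delta\Big)^{1/T}.$$

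A strategy *guarantees the factor* $V$ if $G_T(DM)\ge V^{-1/T}G_T(\boldsymbol\delta)$ for every $\boldsymbol\delta\in X$ and every cost sequence. Let $V_T(X,\Omega)$ be the infimum of the factors that can be guaranteed. Its logarithm is the minimax regret.

We say that the problem has *nonnegative data* if $X\subset\mathbb R^n_+$ and $\Omega\subset\mathbb R^n_+$. In this case we delete the variables that vanish on all of $X$, so that $X$ contains a strictly positive point. Every linear program satisfying (2) can be brought to this form.

**Lemma 1.** *Let $X$ be a polytope of positive dimension satisfying (2), and let $N$ be either its number of facets or its number of vertices. There are a polytope $X'\subset\mathbb R^N_+$ containing a strictly positive point, an affine map $\pi$ of $X'$ onto $X$, and for each $\mathbf c\in\Omega$ a vector $\mathbf c'\ge0$, such that $\mathbf c^\top\pi(\mathbf x')=\mathbf c'^\top\mathbf x'$ on $X'$.*

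We use the AA with the pool of all fixed solutions, learning rate $1$, and averaging as the aggregation functional. Given a prior $\mathsf P_0$ on $X$, it selects

$$\mathbf x_t=\frac{\int_X\mathbf x\,F_{t-1}(\mathbf x)\,\mathsf P_0(d\mathbf x)}{\int_XF_{t-1}(\mathbf x)\,\mathsf P_0(d\mathbf x)},\qquad F_t(\mathbf x)=\prod_{s\le t}\mathbf c_s^\top\mathbf x,$$

or any feasible point if the denominator is zero. The objective values telescope:

$$G_T(AA)^T=\int_XF_T(\mathbf x)\,\mathsf P_0(d\mathbf x). \tag{3}$$

Only the prior remains to be chosen, and the choice matters.

**Example 1.** Let $X=\Delta_n=\{\mathbf x\ge0:\sum x_i=1\}$, and let every $\mathbf c_t$ be the first unit vector. For $n=T=2$, the uniform prior of [14] loses the factor $3$ and the Dirichlet$(1/2)$ prior loses $8/3$, whereas $S_{2,2}=5/2$. For $n=T\to\infty$, the two priors earn the fractions $1/4$ and $2/\sqrt{27}\approx0.385$ of the best geometric mean, whereas $S_{n,n}^{-1/n}$ tends to approximately $0.438$.

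We now define our prior for nonnegative data. Write $|\mathbf w|=\sum_iw_i$ and $\mathbf x^{\mathbf a}=\prod_ix_i^{a_i}$, with $0^0=1$. For strictly positive weights $\mathbf w$, the *weighted center* of $X$ is

$$\mathbf x(\mathbf w)=\arg\max_{\mathbf x\in X}\sum_{i=1}^nw_i\ln x_i .$$

It is strictly positive and, by strict concavity, unique. Uniqueness and compactness make it continuous in $\mathbf w$.

Let $E$ be exponential with mean $1$, and let $U$ be independent of $E$ and uniform on $(0,\pi)$. Put

$$W=E\,\frac{\sin U}{U}\,e^{U\cot U}, \tag{4}$$

and let $\mathbf W$ consist of $n$ independent copies of $W$. The *Landau prior* is defined by

$$\int_Xf(\mathbf x)\,\mathsf P_0(d\mathbf x)=\frac{\mathbb E\big[\,|\mathbf W|^T f(\mathbf x(\mathbf W))\big]}{\mathbb E\,|\mathbf W|^T}. \tag{5}$$

Thus DM averages over weighted centers. The distribution of the weights depends only on $n$ and $T$.

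## 3. Analysis for the case of nonnegative data.

A *type* is a vector $\mathbf a$ of $n$ nonnegative integers with $|\mathbf a|=T$. We need two lemmas. The first explains the choice (4).

**Lemma 2.** *$\mathbb EW^s=s^s$ for every integer $s\ge0$. Consequently $\mathbb E\,\mathbf W^{\mathbf a}=\mathbf a^{\mathbf a}$ for every type $\mathbf a$, and $\mathbb E|\mathbf W|^T=T^TS_{n,T}$.*

The second says that using the wrong weights costs no more on $X$ than on the simplex.

**Lemma 3.** *For every type $\mathbf a$, every $\boldsymbol\delta\in X$ and all strictly positive $\mathbf w$,*

$$\mathbf x(\mathbf w)^{\mathbf a}\ \ge\ \boldsymbol\delta^{\mathbf a}\,\frac{(\mathbf w/|\mathbf w|)^{\mathbf a}}{(\mathbf a/T)^{\mathbf a}}. \tag{6}$$

Inequality (6) survives integration against a positive measure, though not against a signed one. This is why we need a true prior that is exactly optimal on the simplex.

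**Proposition 1.** *The Landau prior satisfies*

$$\int_X\mathbf x^{\mathbf a}\,\mathsf P_0(d\mathbf x)\ \ge\ \frac1{S_{n,T}}\max_{\boldsymbol\delta\in X}\boldsymbol\delta^{\mathbf a} \tag{7}$$

*for every type $\mathbf a$. For $X=\Delta_n$, equality holds for every type.*

For the simplex, the right side of (7) is the normalized maximum likelihood probability of a string of type $\mathbf a$. That distribution is therefore a positive mixture of i.i.d. distributions, for every alphabet size and string length.

**Theorem 1.** *Suppose that the data are nonnegative, and run the AA with the Landau prior. Then for every cost sequence and every $\boldsymbol\delta\in X$,*

$$G_T(AA)\ \ge\ S_{n,T}^{-1/T}\,G_T(\boldsymbol\delta). \tag{8}$$

*Moreover, $V_T(X,\mathbb R^n_+)=S_{n,T}$ if and only if, for some strictly positive $\mathbf y$,*

$$\{\mathbf x\ge0:\mathbf y^\top\mathbf x=1\}\ \subset\ X\ \subset\ \{\mathbf x\ge0:\mathbf y^\top\mathbf x\le1\}. \tag{9}$$

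In other words, portfolio selection is the unique hardest problem with $n$ nonnegative variables, up to a change of units and the addition of dominated solutions. No learning rate, aggregation functional or other algorithm can improve (8) for all $X$.

Lemma 1 carries the bound over to all programs considered in [14].

**Corollary 1.** *Let $X$ be a polytope of positive dimension with $m$ facets and $k$ vertices, and let (2) hold. Then the AA with a suitable prior guarantees the factor $S_{\min(m,k),T}$. No smaller function of $\min(m,k)$ and $T$ has this property.*

The bound also persists when a constraint matrix is unknown. Suppose that $\mathbf x_t\in X\subset\mathbb R^n_+$ is a vector of resources. After it is chosen, Reality reveals an arbitrary matrix $\mathbf B_t$ and vector $\mathbf q_t$, and DM earns $f_t(\mathbf x_t)$, where

$$f_t(\mathbf x)=\max\{\mathbf q_t^\top\mathbf u:\ \mathbf B_t\mathbf u\le\mathbf x,\ \mathbf u\ge0\}$$

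is assumed finite.

**Corollary 2.** *DM can ensure $\prod_tf_t(\mathbf x_t)\ge S_{n,T}^{-1}\prod_tf_t(\boldsymbol\delta)$ for all $\boldsymbol\delta\in X$.*

Since $X$ need not be a polytope, Theorem 1 applies to Vovk's general prediction games [19]. Let $\Gamma$ be a compact set of actions and $\lambda:\Gamma\times\{1,\dots,n\}\to[0,\infty]$ a continuous loss. Assume that some action has finite loss for all outcomes. The game is *$\eta$-mixable* if every convex combination of the vectors $(e^{-\eta\lambda(\gamma,i)})_{i\le n}$, $\gamma\in\Gamma$, is dominated coordinatewise by one of them.

**Corollary 3.** *In every $\eta$-mixable game with $n$ outcomes there is a strategy such that, for all outcomes $i_1,\dots,i_T$,*

$$\sum_{t=1}^T\lambda(\gamma_t,i_t)\ \le\ \min_{\gamma\in\Gamma}\sum_{t=1}^T\lambda(\gamma,i_t)+\frac1\eta\ln S_{n,T}.$$

*For $\Gamma=\Delta_n$ and $\lambda(\gamma,i)=-\eta^{-1}\ln\gamma_i$, the last term cannot be reduced.*

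No smoothness, boundedness or convexity of the loss is required.

## 4. Analysis for the case of a given program.

One might suspect that (8) is tight only because of the simplex. The next result shows that it is nearly tight for every program with few constraints, whatever their coefficients. Equality constraints are included, since writing each as two inequalities does not change the rank.

**Theorem 2.** *Let $X=\{\mathbf x\in\mathbb R^n_+:\mathbf A\mathbf x\le\mathbf b\}$ be bounded and contain a strictly positive point, and let $r$ be the rank of $\mathbf A$. Then*

$$S_{n,T}\Big/\binom{T+r}{r}\ \le\ V_T(X,\mathbb R^n_+)\ \le\ S_{n,T}. \tag{10}$$

*In particular, along any sequence of such programs with $n/T\to\alpha\in(0,\infty)$ and $r/T\to0$,*

$$V_T(X,\mathbb R^n_+)^{-1/T}\ \longrightarrow\ \frac{e^{1/C}}{\alpha\,C^{\alpha+2}},\qquad C=\frac{1+\sqrt{1+4/\alpha}}2, \tag{11}$$

*and the AA with the Landau prior attains this limit.*

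The fraction of the best geometric mean that can be guaranteed in such programs therefore depends only on the number of variables per stage. For $\alpha=1$ it is $0.4379\ldots$

Finally, we fix the program and let $T$ grow. The exponent that should replace the $k-1/2$ of [14] then measures dual degeneracy. Let $\Omega$ be a convex cone. For $\mathbf c\in\Omega$, let $X(\mathbf c)$ be the set of optimal solutions, and let $\Omega(\mathbf c)$ be the smallest face of $\Omega$ containing $\mathbf c$. Let $\nu(\mathbf c)$ be the dimension of the orthogonal projection of $X(\mathbf c)$ onto the linear span of $\Omega(\mathbf c)$. Let $\nu$ be the maximum of $\nu(\mathbf c)$ over the $\mathbf c\in\Omega$ with positive optimal value, which we assume to exist.

**Proposition 2.** *For every polytope $X$ and convex cone $\Omega$ satisfying (2),*

$$\ln V_T(X,\Omega)=\frac\nu2\ln T+O(1),$$

*where the remainder depends on $X$ and $\Omega$. The AA with a suitable prior attains this rate.*

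The results have three limitations.

- The Landau prior depends on $T$. Mixing the priors for all horizons with weights $1/(T(T+1))$ removes this dependence. It multiplies the factor by at most $T(T+1)$, which does not affect (11).
- As in [14], the AA requires integration. We make no claim of polynomial running time.
- We have not determined whether $\min(m,k)$ in Corollary 1 can be replaced by $\dim X+1$ at every horizon.

## Appendix.

**Proof of Lemma 1.** If $\mathbf v_1,\dots,\mathbf v_N$ are the vertices, take $X'=\Delta_N$, $\pi(\mathbf x')=\sum_jx'_j\mathbf v_j$ and $c'_j=\mathbf c^\top\mathbf v_j$.

For facets, work in the affine hull of $X$. There $X=\{s_1\ge0,\dots,s_N\ge0\}$, with affine slacks $s_j$ that are positive in the relative interior. Since $X$ is bounded, $\mathbf s=(s_1,\dots,s_N)$ is injective, and some positive combination of the $s_j$ is constant. This constant is positive. By the affine form of Farkas' lemma, $\mathbf c^\top\mathbf x$ is a nonnegative combination of the $s_j$ and the constant $1$, hence of the $s_j$ alone. Let $\mathbf c'$ be its vector of coefficients, and take $X'=\mathbf s(X)$ and $\pi=\mathbf s^{-1}$. ∎

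**Proof of Lemma 2.** The first assertion is classical, and we include its short proof. The case $s=0$ is trivial, so let $s\ge1$. The curve

$$\zeta(u)=u\cot u+\mathrm iu=\frac u{\sin u}\,e^{\mathrm iu},\qquad-\pi<u<\pi,$$

runs from $-\infty-\mathrm i\pi$ through $1$ to $-\infty+\mathrm i\pi$. Close it by a vertical segment far to the left, where $e^{s\zeta}$ is exponentially small. The residue theorem gives

$$\frac{s^s}{s!}=\frac1{2\pi\mathrm i}\int\Big(\frac{e^\zeta}\zeta\Big)^s\frac{d\zeta}\zeta .$$

On the curve, $e^\zeta/\zeta$ equals the real even function $h(u)=(\sin u/u)\,e^{u\cot u}$, and $d\zeta/\zeta=(1/u-\cot u+\mathrm i)\,du$. The function $h(u)^s(1/u-\cot u)$ is odd and integrable, so it contributes nothing. Thus

$$\frac{s^s}{s!}=\frac1\pi\int_0^\pi h(u)^s\,du=\mathbb E\,h(U)^s.$$

Multiplying by $\mathbb EE^s=s!$ gives $\mathbb EW^s=s^s$.

Independence gives $\mathbb E\,\mathbf W^{\mathbf a}=\mathbf a^{\mathbf a}$. Expanding $|\mathbf W|^T$ by the multinomial theorem and comparing with (1) gives the last formula. ∎

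**Proof of Lemma 3.** Define

$$y_i(\mathbf w)=\frac{w_i}{|\mathbf w|\,x_i(\mathbf w)} .$$

The first-order optimality condition at $\mathbf x(\mathbf w)$ reads $\mathbf y(\mathbf w)^\top\boldsymbol\delta\le\mathbf y(\mathbf w)^\top\mathbf x(\mathbf w)=1$ for all $\boldsymbol\delta\in X$. The inequality between weighted geometric and arithmetic means now gives

$$\prod_{i:\,a_i>0}\Big(\frac{y_i(\mathbf w)\,\delta_i}{a_i/T}\Big)^{a_i/T}\ \le\ \sum_{i:\,a_i>0}y_i(\mathbf w)\,\delta_i\ \le\ 1. \tag{12}$$

Hence $\mathbf y(\mathbf w)^{\mathbf a}\boldsymbol\delta^{\mathbf a}\le(\mathbf a/T)^{\mathbf a}$. Substituting the definition of $\mathbf y(\mathbf w)$ gives (6).

For later use, equality in (6) forces equality throughout (12), and therefore

$$y_i(\mathbf w)\,\delta_i=a_i/T\quad\text{whenever }a_i>0. \tag{13}$$

∎

**Proof of Proposition 1.** Multiplied by $|\mathbf w|^T$, inequality (6) becomes

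$$|\mathbf w|^T\,\mathbf x(\mathbf w)^{\mathbf a}\ \ge\ T^T\,\boldsymbol\delta^{\mathbf a}\,\frac{\mathbf w^{\mathbf a}}{\mathbf a^{\mathbf a}}.$$

Put $\mathbf w=\mathbf W$. By Lemma 2, the right side has expectation $T^T\boldsymbol\delta^{\mathbf a}$. Dividing by $\mathbb E|\mathbf W|^T=T^TS_{n,T}$ gives (7).

On $\Delta_n$ we have $\mathbf x(\mathbf w)=\mathbf w/|\mathbf w|$, and $\boldsymbol\delta^{\mathbf a}$ is maximized at $\boldsymbol\delta=\mathbf a/T$. For this choice (6) is an identity. ∎

**Proof of Theorem 1.** Since $\mathbf c_t\ge0$, the polynomial $F_T$ is a nonnegative combination of the monomials $\mathbf x^{\mathbf a}$ indexed by types. Applying (7) to each monomial and using (3), we obtain $G_T(AA)^T\ge F_T(\boldsymbol\delta)/S_{n,T}$. This is (8).

*Sufficiency of (9).* Rescale the variables so that $\mathbf y=(1,\dots,1)$, and consider a strategy that guarantees the factor $V$. Let Reality play unit vectors with indices $i_1,\dots,i_T$. If $\mathbf a$ counts the occurrences of each index, then $\mathbf a/T\in X$, so

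$$\prod_tx_{t,i_t}\ge(\mathbf a/T)^{\mathbf a}/V.$$

The vector $\mathbf x_t$ depends only on $i_1,\dots,i_{t-1}$, and $|\mathbf x_t|\le1$. Summing successively over $i_T,i_{T-1},\dots,i_1$ gives $1\ge S_{n,T}/V$.

*Necessity of (9).* Let $I$ be the set of indices $i$ for which $y_i(\mathbf w)$ does not depend on $\mathbf w$. Write $M_{\mathbf a}=\max_X\boldsymbol\delta^{\mathbf a}>0$.

Suppose that equality holds in (7) for a type $\mathbf a$, and let $\boldsymbol\delta$ attain $M_{\mathbf a}$. Then (13) holds almost surely at $\mathbf w=\mathbf W$. The law of $\mathbf W$ has full support in the positive orthant and $\mathbf y$ is continuous, so (13) holds for all positive $\mathbf w$. Hence the support of $\mathbf a$ lies in $I$. It follows that (7) is strict for every type whose support is not contained in $I$.

Suppose that $I\ne\{1,\dots,n\}$. We construct a prior for which (7) is strict for all types. If $I$ is empty, $\mathsf P_0$ is such a prior. Otherwise, apply Proposition 1 to the projection of $X$ onto the coordinates in $I$. By Carathéodory's theorem, the resulting prior can be replaced by a finitely supported one with the same moments of degree $T$. Lifting its atoms to $X$ gives a prior $\mathsf Q$ with

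$$\int\mathbf x^{\mathbf a}\,\mathsf Q(d\mathbf x)\ \ge\ \frac{M_{\mathbf a}}{S_{|I|,T}}\ >\ \frac{M_{\mathbf a}}{S_{n,T}}$$

for every type supported in $I$. The last inequality holds because (1) is strictly increasing in $n$. There are finitely many types, so for small $\varepsilon>0$ the prior $(1-\varepsilon)\mathsf P_0+\varepsilon\mathsf Q$ satisfies all the inequalities (7) strictly. By the first paragraph of the proof, it guarantees a factor smaller than $S_{n,T}$.

Thus $V_T(X,\mathbb R^n_+)=S_{n,T}$ implies that $\mathbf y(\mathbf w)$ is a constant vector $\mathbf y$. The optimality condition in the proof of Lemma 3 gives the second inclusion in (9). The points $\mathbf x(\mathbf w)=(w_i/(|\mathbf w|y_i))_i$ are dense in $\{\mathbf x\ge0:\mathbf y^\top\mathbf x=1\}$, and $X$ is closed. This gives the first inclusion. ∎

**Proof of Corollary 1.** Apply Lemma 1 with $N=\min(m,k)$, and take the image under $\pi$ of the Landau prior on $X'$. The integral in (3) is the same in both problems, so Theorem 1 gives the bound. For $X=\Delta_N$ and $\Omega=\mathbb R^N_+$ we have $m=k=N$ and $V_T=S_{N,T}$. ∎

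**Proof of Corollary 2.** By linear programming duality,

$$f_t(\mathbf x)=\min\{\mathbf c^\top\mathbf x:\ \mathbf c\ge0,\ \mathbf B_t^\top\mathbf c\ge\mathbf q_t\}.$$

Pass to the AA a vector $\mathbf c_t$ that attains this minimum at $\mathbf x_t$. Then $f_t(\mathbf x_t)=\mathbf c_t^\top\mathbf x_t$ and $0\le f_t(\boldsymbol\delta)\le\mathbf c_t^\top\boldsymbol\delta$. Now apply (8). ∎

**Proof of Corollary 3.** Let $X$ be the convex hull of the vectors $(e^{-\eta\lambda(\gamma,i)})_{i\le n}$. It is compact and contains a strictly positive point. Run the AA of Theorem 1, taking for $\mathbf c_t$ the unit vector with index $i_t$. By mixability, we can choose $\gamma_t$ with $e^{-\eta\lambda(\gamma_t,i)}\ge x_{t,i}$ for all $i$. Taking logarithms in (8) proves the bound. The logarithmic game is the case $X=\Delta_n$, for which Theorem 1 is exact. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1. For the lower bound, we let a second learner play on the dual side. Define

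$$Y=\{\mathbf y\ge0:\ \mathbf y\text{ lies in the row space of }\mathbf A,\ \ \mathbf y^\top\mathbf x\le1\text{ for all }\mathbf x\in X\}.$$

This is a convex set of dimension $\ell\le r$. It is compact because $X$ contains a strictly positive point.

Fix a type $\mathbf a$, and let $\boldsymbol\delta$ maximize $\mathbf x^{\mathbf a}$ on $X$. Put $g_i=a_i/(T\delta_i)$ if $a_i>0$, and $g_i=0$ otherwise. Optimality of $\boldsymbol\delta$ gives $\mathbf g^\top\mathbf x\le1$ on $X$. By duality, there is $\mathbf z\ge0$ with $\mathbf A^\top\mathbf z\ge\mathbf g$ and $\mathbf b^\top\mathbf z\le1$. Then $\mathbf y^*=\mathbf A^\top\mathbf z$ belongs to $Y$, and

$$(\mathbf y^*)^{\mathbf a}\,\boldsymbol\delta^{\mathbf a}\ge(\mathbf a/T)^{\mathbf a}. \tag{14}$$

Let Reality play unit vectors with indices $i_1,\dots,i_T$ of type $\mathbf a$. Let $\mathbf y_t$ be the selections of the AA on $Y$ with the uniform prior. We use the dilation argument of [2]. For $0<\theta\le1$, the set $(1-\theta)\mathbf y^*+\theta Y$ has prior mass $\theta^\ell$, and on it $\mathbf y^{\mathbf a}\ge(1-\theta)^T(\mathbf y^*)^{\mathbf a}$. Here $\ell\ge1$, since $Y$ contains both $0$ and $\mathbf y^*\ne0$. By (3),

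$$\prod_ty_{t,i_t}\ \ge\ (\mathbf y^*)^{\mathbf a}\int_0^1T(1-\theta)^{T-1}\theta^\ell\,d\theta\ =\ \frac{(\mathbf y^*)^{\mathbf a}}{\binom{T+\ell}\ell}\ \ge\ \frac{(\mathbf y^*)^{\mathbf a}}{\binom{T+r}r}.$$

If DM guarantees the factor $V$, then $\prod_tx_{t,i_t}\ge\boldsymbol\delta^{\mathbf a}/V$. Multiplying the two bounds and using (14), we get

$$\prod_tx_{t,i_t}\,y_{t,i_t}\ \ge\ \frac{(\mathbf a/T)^{\mathbf a}}{V\binom{T+r}r}.$$

Both $\mathbf x_t$ and $\mathbf y_t$ depend only on $i_1,\dots,i_{t-1}$, and $\sum_ix_{t,i}y_{t,i}\le1$. The left side therefore sums to at most $1$ over all index sequences. This proves (10).

Szpankowski and Weinberger [18] proved that $T^{-1}\ln S_{n,T}\to\ln(\alpha C^{\alpha+2}e^{-1/C})$ when $n/T\to\alpha\in(0,\infty)$. Since $\ln\binom{T+r}r=o(T)$ when $r=o(T)$, the limit (11) follows. The AA attains it by (8). ∎

**Proof of Proposition 2.** *Upper bound.* Let $\boldsymbol\delta$ maximize $F_T$. We may assume that $F_T(\boldsymbol\delta)>0$. The vector

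$$\mathbf c=\sum_t\frac{\mathbf c_t}{\mathbf c_t^\top\boldsymbol\delta}$$

belongs to $\Omega$. The optimality condition says that $\boldsymbol\delta\in X(\mathbf c)$, with optimal value $T$. Every $\mathbf c_t$ lies in the face $\Omega(\mathbf c)$.

Apply Carathéodory's theorem to the projection of $X(\mathbf c)$ onto the span of $\Omega(\mathbf c)$. It gives a convex combination $\boldsymbol\delta'$ of at most $\nu+1$ vertices of $X$ with $\mathbf c_t^\top\boldsymbol\delta'=\mathbf c_t^\top\boldsymbol\delta$ for all $t$.

For each set of $\nu+1$ of the $k$ vertices, map the Landau prior of $\Delta_{\nu+1}$ onto their convex hull, and average these priors. By Theorem 1 and (3), the AA then guarantees the factor $\binom k{\nu+1}S_{\nu+1,T}=O(T^{\nu/2})$.

*Lower bound.* Take $\mathbf c$ with $\nu(\mathbf c)=\nu$, scaled to have optimal value $1$. It lies in the relative interior of $\Omega(\mathbf c)$. Choose a basis $\mathbf g_1,\dots,\mathbf g_L$ of the span of $\Omega(\mathbf c)$, short enough that $\mathbf c\pm\mathbf g_j\in\Omega$. Denote the $2L$ vectors $(\mathbf c\pm\mathbf g_j)/(2L)$ by $\mathbf u_j$, and put $p_j(\mathbf x)=\mathbf u_j^\top\mathbf x$.

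The vector $\mathbf p(\mathbf x)$ is nonnegative. Its sum is at most $1$ on $X$ and equals $1$ on $X(\mathbf c)$. Let Reality play the vectors $\mathbf u_j$. Summing over all sequences as before gives

$$V_T(X,\Omega)\ \ge\ \sum_{j_1,\dots,j_T}\ \max_{\mathbf x\in X(\mathbf c)}\prod_tp_{j_t}(\mathbf x). \tag{15}$$

The convex set $\mathbf p(X(\mathbf c))$ has dimension $\nu$. It therefore contains at least $\kappa T^{\nu/2}$ points at mutual Euclidean distances greater than $4/\sqrt T$, with $\kappa>0$ independent of $T$.

For each such point $\mathbf p$, the empirical distribution of $T$ independent draws from $\mathbf p$ has mean squared distance at most $1/T$ from $\mathbf p$. By Markov's inequality, it lies within $2/\sqrt T$ of $\mathbf p$ with probability at least $3/4$. The corresponding sets of sequences are disjoint for different points. Hence the sum in (15) is at least $\tfrac34\kappa T^{\nu/2}$. ∎
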